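# Diffusion Models Can Need Quadratically Many Samples to Separate Low-Dimensional Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. showed that minimizers of the diffusion training loss recover a mixture of low-rank Gaussians from a number of samples linear in the intrinsic dimension $d$. Their subspaces are orthogonal, and their network has fixed variances. We prove that the linear law fails when both restrictions are removed, even for noiseless data and a correctly specified network. For two subspaces at squared Frobenius distance $r\to\infty$, global minimizers undergo a sharp phase transition at an explicit sample size $N^\star\asymp d^2/r$. Above it, both subspaces are recovered. Below it, one expert absorbs both subspaces and the other overfits $\Theta(d)$ samples. This holds for the softmax network under likelihood weighting, and for the hard-max network under a class of weightings that includes noise prediction. We extend the result to any fixed number of subspaces and experts. We also show that, under every fixed weighting, the hard-max network fails to separate two subspaces that differ in one direction whenever $d\ll N\ll d^2$.

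## 1 Introduction

Diffusion models generate high-dimensional data after training on moderately many samples. A common explanation is that the data lie near a union of low-dimensional sets. Wang et al. [W+24] made this precise for mixtures of low-rank Gaussians (MoLRG). They showed that training a suitable mixture-of-experts denoiser is equivalent to subspace clustering. They deduced that its global minimizers recover a fixed number of $d$-dimensional subspaces from $O(d)$ samples.

The general network of [W+24] learns a subspace and a list of variances for each expert, and combines the experts by a softmax. Their theorems fix all variances at one, replace the softmax by a hard-max, and require orthogonal subspaces. Non-orthogonal subspaces and the softmax are left open. These cases matter because different classes of data often share directions of variation, and their variances are not known in advance. This leads to the following question:

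> *Does the sample complexity remain linear in the intrinsic dimension when the subspaces overlap and the variances are learned?*

### 1.1 Our Contributions

The answer is no. An expert that learns its variances can lower the total training loss by order $d^2$ by overfitting $\Theta(d)$ samples. Using that expert to separate two subspaces at squared distance $r$ lowers the loss by order $Nr$. We show that global minimizers are decided by the comparison of these two gains.

- *A sharp threshold.* For two subspaces, we locate the transition at $N^\star\asymp d^2/r$, including its leading constant (Theorem 1). Every exponent of $d$ between one and two occurs.
- *General mixtures.* For any fixed numbers of subspaces and experts, we compute the optimal loss and the number of experts that serve a positive fraction of the data (Theorem 2).
- *A lower bound for every weighting.* No fixed weighting of the noise levels gives the hard-max network an $o(d^2)$ guarantee (Theorem 3).

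### 1.2 Notation and Organization

**Notation.** We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for moments. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order, and scalar functions act spectrally on symmetric matrices. For symmetric $C$, the matrix $[C]_D$ keeps the positive parts of the top $D$ eigenvalues and sets the others to zero. Ties are broken arbitrarily.

All limits are taken as $d\to\infty$. The number of subspaces $K$, the number of experts $L$, and the weighting $\mu$ are fixed, and constants in $\lesssim$ and $\asymp$ may depend on them. All other quantities may vary with $d$. "With high probability" (w.h.p.) means with probability tending to one.

**Organization.** Section 2 defines the model, and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 lists what remains open. The appendices contain the proofs.

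## 2 Problem Setup

### 2.1 Preliminaries on the Training Loss

We rescale the forward process and index it by the noise variance $s$. The training loss of a denoiser $x_\theta$ is then

$$
\ell(\theta)=\frac1N\sum_{i=1}^N\int \mathbb E_{\epsilon\sim\mathcal N(0,I_n)}\big\|x_\theta(x_i+\sqrt s\,\epsilon,s)-x_i\big\|^2\,\mu(ds).
$$

The *weighting* $\mu$ combines the noise schedule and the weighting function. We assume that it has finite mass $M>0$ and is supported in $[\tau,\infty)$, where $\tau>0$. The *likelihood weighting* [SDME21] is $\mu(ds)=s^{-2}ds$ on $[\tau,\infty)$.

### 2.2 Mixture of Low-Rank Gaussians

**Assumption 1.** The samples are $x_i=U_{z_i}a_i\in\mathbb R^n$. The labels $z_i$ are uniform on $[K]$, the coefficients satisfy $a_i\sim\mathcal N(0,I_d)$, and all are independent. Each $U_z\in\mathbb R^{n\times d}$ has orthonormal columns. Moreover, $N/d\to\infty$.

This is the noiseless model of [W+24] without orthogonality between the subspaces. We write

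$$
P_z=U_zU_z^T,\qquad r=\max_{z,z'}\|P_z-P_{z'}\|_F^2 .
$$

For two subspaces with principal angles $\phi_1,\dots,\phi_d$, we have $r=2\sum_j\sin^2\phi_j$. Orthogonal subspaces have $r=2d$.

### 2.3 Network Parameterization

We use the zero-mean version of the network in [W+24, Section 2.3]:

$$
x_\theta(y,s)=\sum_{k=1}^L w_k\,\Sigma_k(\Sigma_k+sI)^{-1}y .
$$

The learnable matrices $\Sigma_k\succeq0$ have rank at most $D$, where $d\le D\le n$. The choice $L=K$, $D=d$ matches the data exactly.

**Assumption 2.** One of the following holds.

- *Hard-max.* The weighting $\mu$ is arbitrary, and each training sample is sent to the expert with the smallest integrated loss on it. When the $\Sigma_k$ are rank-$d$ projectors, this is the rule of [W+24].
- *Softmax.* The weighting $\mu$ is the likelihood weighting, and $w_k(y,s)\propto\pi_k\,\mathcal N(y;0,\Sigma_k+sI)$ with learnable mixing proportions $\pi$.

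The *routing weight* $w_{ik}$ is the indicator that $x_i$ is sent to expert $k$ in the hard-max case. In the softmax case it is $\mathbb E_\epsilon\, w_k(x_i+\sqrt\tau\epsilon,\tau)$. The *load* of expert $k$ is $m_k=\sum_iw_{ik}$. At a minimizer, $\hat P_k$ denotes the projector onto the top $d$ eigenvectors of $\hat\Sigma_k$.

### 2.4 Training as a Clustering Problem

Define

$$
h(\lambda)=\int\frac{\lambda^2}{\lambda+s}\,\mu(ds),\qquad H(C)=\operatorname{tr}h([C]_D),\qquad J(C)=H(C)-dh(1)-h'(1)(\operatorname{tr}C-d).
$$

For $w\in[0,1]^N$ with sum $m>0$, put

$$
S_w=\frac1m\sum_iw_ix_ix_i^T,\qquad \Psi(w)=mJ(S_w),
$$

and set $\Psi(0)=0$. We identify a subset of $[N]$ with its indicator vector. Let $\ell^\star$ be the training loss of the oracle that applies the expert $\Sigma=P_{z_i}$ to $x_i$.

**Lemma 1.** For the hard-max network,

$$
N\big(\ell^\star-\min_\theta\ell(\theta)\big)=\max_{G_1\sqcup\dots\sqcup G_L=[N]}\ \sum_{k=1}^L\Psi(G_k).
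$$

Every minimizer induces an optimal partition, and $\hat\Sigma_k=[S_{G_k}]_D$ whenever $G_k\ne\emptyset$.

We next measure how much one expert gains by overfitting. Let $W$ be the sample covariance of $m$ standard Gaussian vectors in $\mathbb R^d$. As $d/m\to y$, its spectral distribution tends to the Marchenko–Pastur law $\mathrm{MP}_y$. Define

$$
F(\alpha)=\alpha\Big(\int h\,d\mathrm{MP}_{1/\alpha}-h(1)\Big),\qquad F(0)=0,\qquad F(\infty)=\frac{h''(1)}2 .
$$

**Lemma 2.** The function $F$ is continuous on $[0,\infty]$, and uniformly in $m\ge1$,

$$
m\big(\mathbb E\operatorname{tr}h(W)-dh(1)\big)=d^2\big(F(m/d)+o(1)\big).
$$

The constant $\Gamma:=\max F-F(\infty)$ is positive whenever

$$
\int\frac{s^2(1-s)}{(1+s)^5}\,\mu(ds)>0. \tag{1}
$$

Condition (1) holds for the likelihood weighting with $\tau<1/2$. It also holds for $\mu(ds)\propto ds/(s(1+s))$ on any interval $[\tau,s_{\max}]$ with $\tau<1/6$.

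The last weighting is the noise-prediction loss for a variance-preserving process of constant rate. Both lemmas are proved in Appendix A. In words, an expert gains $\Gamma d^2$ more from fitting a group of the best size than from fitting a very large group.

## 3 Sample Complexity Analysis for Overlapping Subspaces

### 3.1 A Warm-Up Study: Learning Two Subspaces

Let $K=L=2$. The cost per sample of merging the two components, and the resulting threshold, are

$$
\delta=dh(1)-H\Big(\frac{P_1+P_2}{2}\Big),\qquad N^\star=\frac{\Gamma d^2}{\delta}.
$$

For example, $\delta=\sum_j[h(1)-h(\cos^2(\phi_j/2))]$ when $D=d$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold with $K=L=2$, $\Gamma>0$ and $r\to\infty$. Then $N^\star\asymp d^2/r$. For each fixed $\varepsilon>0$, w.h.p. every global minimizer satisfies the following, after relabeling the experts.

**(i)** If $N\ge(1+\varepsilon)N^\star$, then

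$$
\sum_i(1-w_{iz_i})=o(N),\qquad \|\hat P_k-P_k\|_F=o(\sqrt r)\quad(k=1,2).
$$

**(ii)** If $N\le(1-\varepsilon)N^\star$, then $m_2\asymp d$. For the softmax network, $\hat\pi_2=m_2/N\to0$. If also $\max_j\phi_j\le\pi/3$, then

$$
\|\hat P_1-P_z\|_F\ge\big(\tfrac12-o(1)\big)\|P_1-P_2\|_F\quad(z=1,2).
$$

The proof is in Appendix B.5. The theorem has the following implications.

- *The linear law is the best case.* Orthogonal subspaces give $N^\star\asymp d$, in agreement with [W+24]. If $\lceil d^\beta\rceil$ principal angles equal $\pi/3$ and the others vanish, then $N^\star\asymp d^{2-\beta}$ for $0<\beta\le1$. Since $r$ may grow arbitrarily slowly, no $o(d^2)$ bound holds for all pairs.

- *Below the threshold, the mixture structure is lost.* The mixture learned by the softmax network is within $o(1)$ of a single Gaussian in total variation. Under the angle condition, the proof shows that its principal subspace approximately bisects the two true subspaces.

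- *The data determine the subspaces much earlier.* Restrict the $\Sigma_k$ to rank-$d$ projectors. Every hard-max minimizer then covers all samples by its two subspaces. If $N\ge5d$, each component has $2d$ samples w.h.p. Some $d$ of them lie in one learned subspace and span it, so recovery is exact. The failure therefore comes from minimizing the loss over the variances.

### 3.2 Learning a General Mixture

For $k\ge1$, the cost of merging the components into at most $k$ groups is

$$
V_k=\min_{\mathcal B}\sum_{B\in\mathcal B}\frac{|B|}{K}\Big[dh(1)-H\Big(\frac1{|B|}\sum_{z\in B}P_z\Big)\Big],
$$

where $\mathcal B$ ranges over the partitions of $[K]$ into at most $k$ nonempty blocks. Put

$$
R_k=NV_k+k\Gamma d^2,\qquad \mathcal E=d^2+Nr .
$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $\Gamma>0$ and $r\to\infty$. Then w.h.p.

$$
N\big(\ell^\star-\min_\theta\ell(\theta)\big)=Ld^2\max F-\min_{k\in[L]}R_k+o(\mathcal E).
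$$

Suppose further that $R_k-R_{k_\circ}\ge c\mathcal E$ for some $k_\circ\in[L]$, some fixed $c>0$, and all $k\in[L]\setminus\{k_\circ\}$. Then w.h.p. every global minimizer has exactly $k_\circ$ experts with load of order $N$. For each remaining expert, $m_k/d$ is within $o(1)$ of the compact set $\arg\max F\subset(0,\infty)$.

The proof is in Appendix B.4. Thus training performs an implicit model selection, which charges $\Gamma d^2$ for each expert that serves a positive fraction of the data. For $L\ge K$, the minimizing $k$ does not depend on $L$, so extra experts do not help.

### 3.3 A Quadratic Lower Bound for Every Weighting

One might try to restore the linear law by choosing a weighting with $\Gamma=0$. This does not work for the hard-max network.

**Theorem 3.** Suppose that Assumption 1 holds, and consider the hard-max network with $K=L=2$ and any weighting $\mu$. Suppose that $N(1+r)^2=o(d^2)$. There is $c>0$, depending only on $\mu$, such that w.h.p. every global minimizer satisfies the following under both labelings of the experts.

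**(i)** At least $cN$ samples are sent to the wrong expert.

**(ii)** If $\max_j\phi_j\le\pi/3$, then $\max_k\|\hat P_k-P_k\|_F\ge c\|P_1-P_2\|_F$.

The proof is in Appendix B.6. In particular, two subspaces with a single nonzero principal angle $\pi/3$ are not recovered when $d\ll N\ll d^2$. The mechanism differs from that of Theorem 1. Among the exponentially many partitions, some gain order $d\sqrt N$ by chance, while the true labels are worth only $O(Nr)$.

## 4 Discussion on Related Results

**Diffusion models on unions of subspaces.** The closest work is [W+24], whose reduction to clustering is extended by Lemma 1. Liu, Wang and Balzano [LWB26] prove a clustering guarantee for non-orthogonal subspaces with linearly many samples. They study the $K$-subspaces objective, which has no learned variances. Wu and Cai [WC26] recover the subspaces in a separate step before estimating the score, and Yang et al. [Y+26] assume that the subspace encoders are known. Theorems 1 and 3 show that such guarantees need not extend to joint minimization of the denoising loss.

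**Memorization.** Buchanan et al. [BPMD25] predict a memorization transition, as the number of components grows, by comparing the training losses of two candidate denoisers. Our threshold also comes from a comparison of losses. We keep the number of components fixed and control all global minimizers. Merger and Goldt [MG25] study the overfitting of linear denoisers, which corresponds to a single expert.

**Gaussian mixtures.** It is classical that the mixture likelihood can favor small, nearly degenerate components [Day69, Hat85]. Kasa and Rajan [KR20] observe one dominating component in high-dimensional experiments. We obtain a sharp threshold for a related effect in a loss that is bounded below.

For two Gaussians with a common unknown covariance, maximum likelihood succeeds with nearly linearly many samples, and the conjectured quadratic barrier is computational [DDW21]. Our barrier applies to exact minimizers. It also differs from the quadratic cost of density estimation in total variation [A+20]. That cost is present for a single component, whose subspace is nevertheless recovered from $d$ samples.

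## 5 Conclusion & Future Directions

The linear sample complexity of [W+24] does not extend to overlapping subspaces with learned variances. When $\Gamma>0$, it is replaced by a sharp threshold of order $d^2/r$. For the hard-max network, a quadratic obstruction persists under every fixed weighting.

Three questions remain open. Our softmax analysis covers only the likelihood weighting. When $\Gamma=0$, we do not know whether the dependence on $r$ in Theorem 3 is tight. Finally, our results concern global minimizers, and early stopping or load balancing may avoid the failure.

## A Proofs in Section 2

The standard results (F1)–(F4) used below are stated in Appendix C.

Differentiating under the integral gives $h(0)=h'(0)=0$, $0\le h'\le M$ and $0<h''(\lambda)\lesssim(1+\lambda)^{-1}$. Each higher derivative is bounded on $[0,\infty)$. Hence $\lambda\mapsto h'(\lambda_+)$ and $t\mapsto h'(t^2)$ are Lipschitz. We write

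$$
b=\frac{h''(1)}2,\qquad g(\lambda)=h(\lambda)-h(1)-h'(1)(\lambda-1)-b(\lambda-1)^2 .
$$

Then $|g'(\lambda)|\lesssim\min\{(\lambda-1)^2,|\lambda-1|\}$ for $\lambda\ge0$.

### A.1 Proof of Lemma 1

At noise level $s$, the loss of expert $\Sigma$ on $x$ is

$$
\|s(\Sigma+sI)^{-1}x\|^2+s\operatorname{tr}\big(\Sigma^2(\Sigma+sI)^{-2}\big).
$$

Its integral against $\mu$ is $M\|x\|^2-T(\Sigma;xx^T)$, where

$$
T(\Sigma;C)=\operatorname{tr}h(\Sigma)+\langle h'(\Sigma),C-\Sigma\rangle .
$$

Let $C$ be symmetric and put $\sigma_j=\lambda_j(\Sigma)$. Von Neumann's trace inequality and the convexity of $h$ give

$$
T(\Sigma;C)\le\sum_{j\le D}\big[h(\sigma_j)+h'(\sigma_j)(\lambda_j(C)-\sigma_j)\big]\le H(C).
$$

Since $h$ is strictly convex, equality holds exactly when $\Sigma=[C]_D$. Thus

$$
H(C)=\max_{\Sigma\succeq0,\ \operatorname{rank}\Sigma\le D}T(\Sigma;C). \tag{2}
$$

In particular, $H$ and $J$ are convex.

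The hard-max loss is a minimum over partitions. For a fixed partition, (2) gives the optimal total loss $M\sum_i\|x_i\|^2-\sum_k|G_k|H(S_{G_k})$. The oracle has $T(P_{z_i};x_ix_i^T)=dh(1)+h'(1)(\|x_i\|^2-d)$. Subtracting proves the lemma. ∎

### A.2 Proof of Lemma 2

It suffices to consider sequences with $m/d\to\alpha\in[0,\infty]$.

- If $0<\alpha<\infty$, apply the Marchenko–Pastur theorem [BS10]. Expectations converge because $h$ is Lipschitz and $d^{-1}\mathbb E\operatorname{tr}W^2$ is bounded.
- If $\alpha=0$, use $0\le\mathbb E\operatorname{tr}h(W)-dh(1)\le Md$.
- If $\alpha=\infty$, use $\mathbb E\|W-I\|_F^2=d(d+1)/m$. The remainder satisfies $\mathbb E|\operatorname{tr}g(W)|\lesssim d(d/m)^{3/2}$ by (F3).

Continuity of $F$ on $(0,\infty)$ follows from continuity of $\mathrm{MP}_y$ in $y$, and continuity at zero from $0\le F(\alpha)\le M\alpha$. For small $y$, the law $\mathrm{MP}_y$ is supported within $O(\sqrt y)$ of its mean one. Its central moments of orders two, three and four are $y$, $y^2$ and $2y^2+y^3$. Taylor expansion gives

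$$
F(\alpha)=b+\frac1\alpha\Big(\frac{h'''(1)}6+\frac{h''''(1)}{12}\Big)+O(\alpha^{-3/2}).
$$

This proves continuity at infinity. Since $\lambda^2/(\lambda+s)=\lambda-s+s^2/(\lambda+s)$, the coefficient of $1/\alpha$ is the integral in (1). Hence (1) implies $\Gamma>0$.

For the likelihood weighting, this integral equals $\frac1{2(1+\tau)^4}-\frac1{3(1+\tau)^3}$, which is positive for $\tau<1/2$. For the second weighting, it is a positive multiple of $\int_\tau^{s_{\max}}s(1-s)(1+s)^{-6}ds$. This is positive if $s_{\max}\le1$. Otherwise it is at least $1/60-\tau^2/2>0$, because the integral over $(0,\infty)$ equals $1/60$. ∎

## B Proofs in Section 3

Put $\eta=\sqrt{d/N}\to0$. We condition on the labels, whose counts are $N/K+o(N)$ w.h.p. For $w\in[0,1]^N$, define $\nu(w)\in\mathbb R_+^K$ by $\nu_z(w)=\sum_{i:z_i=z}w_i$.

### B.1 The Cost of Merging

For $\nu\in\mathbb R_+^K$ with sum $m>0$, let $\bar S=\sum_z\nu_zP_z/m$ and $V(\nu)=-mJ(\bar S)$. Set $V(0)=0$. Then $V_k=\min_{\mathcal B}\sum_{B\in\mathcal B}V(\mathbf 1_B/K)$.

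**Lemma 3.** The function $V$ is nonnegative and concave, and $|V(\nu)-V(\nu')|\lesssim r\|\nu-\nu'\|_1$. If $K=2$, then $V(\nu)\gtrsim r\nu_1\nu_2/(\nu_1+\nu_2)$. In particular, $\delta=V(\frac12,\frac12)\asymp r$.

*Proof.* By (2),

$$
V(\nu)=\min_\Sigma\sum_z\nu_z\big[\operatorname{tr}h(P_z)-T(\Sigma;P_z)\big],
$$

so $V$ is concave. Expanding in the eigenbases of $\Sigma$ and $P_z$ shows that each bracket is nonnegative and $O(\|\Sigma-P_z\|_F^2)$. The minimizer $\Sigma=[\bar S]_D$ is a best rank-$D$ approximation of $\bar S$. Therefore

$$
\|\Sigma-P_z\|_F\le2\|\bar S-P_z\|_F\le2\sqrt r\quad\text{for all }z.
$$

Restricting the minimum to such $\Sigma$ proves the Lipschitz bound.

For $K=2$, choose $c>0$ such that $h(\lambda)-c\lambda^2$ is convex on $[0,1]$. Since $H(\bar S)\le\operatorname{tr}h(\bar S)$, convexity of the trace function gives

$$
-J(\bar S)\ge c\,(d-\operatorname{tr}\bar S^2)=cr\nu_1\nu_2/m^2 .\qquad∎
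$$

### B.2 An Expansion That Is Uniform over Groups

**Proposition 1.** Suppose that $r\to\infty$. W.h.p., simultaneously for all $w\in[0,1]^N$ with sum $m>0$,

$$
\Psi(w)\le d^2F(m/d)-V(\nu(w))+o(\mathcal E), \tag{3}
$$

$$
m\|S_w^{1/2}-P_1\|_F^2\lesssim\mathcal E. \tag{4}
$$

For indicator vectors, (3) holds with equality.

*Proof.* Changing the basis of a subspace does not change the model. Aligning principal vectors, we may therefore assume that $\|U_z-U_1\|_F^2\le r$ for all $z$.

Fix $G\subset[N]$ of size $m$. Let $A$ and $X$ have the columns $a_i$ and $x_i$ for $i\in G$, and put $X_0=U_1A$. The map $A\mapsto X$ is a linear isometry, and $\mathbb E\|X-X_0\|_F^2\le mr$. For $Y\in\mathbb R^{n\times m}$, define

$$
\psi(Y)=mJ(YY^T/m),\qquad \rho(Y)=\|(YY^T)^{1/2}-\sqrt m\,P_1\|_F .
$$

**Step 1: concentration.** Let $t_j=\lambda_j(YY^T/m)^{1/2}$. Up to an additive constant,

$$
\psi(Y)=m\sum_j\big[h(t_j^2)\mathbf 1_{j\le D}-h'(1)t_j^2\big].
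$$

The derivative of the $j$-th bracket is $O(|t_j-1|)$ for $j\le d$ and $O(t_j)$ for $j>d$. By (F2), the local Lipschitz constant of $\psi$ satisfies

$$
\|\nabla\psi(Y)\|_F\lesssim\rho(Y), \tag{5}
$$

and $\rho$ is $\sqrt2$-Lipschitz. Since $|\sqrt\lambda-1|\le|\lambda-1|$, we have $\mathbb E\rho(X_0)^2\le d(d+1)$. Hence $\mathbb E\rho(X)^2\lesssim\mathcal E$. Two applications of (F1) give

$$
\|\rho(X)\|_{L^N}\lesssim\sqrt{\mathcal E},\qquad \|\psi(X)-\mathbb E\psi(X)\|_{L^N}\lesssim\sqrt{N\mathcal E}\le\mathcal E/\sqrt r .
$$

A random variable exceeds $e$ times its $L^N$ norm with probability at most $e^{-N}$. A union bound over the $2^N$ subsets proves (4) for indicators. It also shows that $\Psi(G)=\mathbb E\Psi(G)+o(\mathcal E)$ for all $G$.

We now compute the mean. By passing to subsequences, it suffices to treat $m=o(N)$ and $m\asymp N$.

**Step 2: groups with $m=o(N)$.** Integrating (5) along the segment from $X_0$ to $X$ gives

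$$
\mathbb E|\psi(X)-\psi(X_0)|\lesssim d\sqrt{mr}+mr=o(\mathcal E).
$$

Lemma 2 gives $\mathbb E\psi(X_0)=d^2F(m/d)+o(d^2)$. Lemma 3 gives $V(\nu(G))\lesssim mr=o(\mathcal E)$. This is the claimed formula for the mean.

**Step 3: groups with $m\asymp N$.** Write $S=S_G$, $f_z=\nu_z(G)/m$ and $\bar S=\sum_zf_zP_z$. Put

$$
\xi=\max_z\Big\|\frac1m\sum_{i\in G,\,z_i=z}a_ia_i^T-f_zI\Big\|,\qquad S^\pm=\sum_z(f_z\pm\xi)_+P_z .
$$

By (F3), $\|\xi\|_{L^3}\lesssim\eta$. Let $\lambda_j$ and $\bar\lambda_j$ be the eigenvalues of $S$ and $\bar S$. Then $|\lambda_j-\bar\lambda_j|\le K\xi$. We claim that also

$$
\sum_{j>d}|\lambda_j-\bar\lambda_j|\lesssim\xi r. \tag{6}
$$

Both $S$ and $\bar S$ lie between $S^-$ and $S^+$ in the semidefinite order. If $\xi>1/(2K)$, the left side of (6) is at most $\operatorname{tr}((I-P_1)S^+)\le(1+K\xi)r\lesssim\xi r$.

If $\xi\le1/(2K)$, let $Q$ project onto the top $d$ eigenvectors of $S^-$. Then

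$$
\operatorname{tr}((I-Q)S^-)\le\operatorname{tr}((I-P_1)S^-)\le r .
$$

Some $P_z$ has coefficient at least $1/(2K)$ in $S^-$. For that $z$, we get $\|Q-P_z\|_F^2=2\operatorname{tr}((I-Q)P_z)\lesssim r$. The triangle inequality extends this bound to all $z$. The left side of (6) is at most $\operatorname{tr}((I-Q)(S^+-S^-))\lesssim\xi r$, which proves the claim.

Let $q(S)=\operatorname{tr}S^2-2\operatorname{tr}S+d$. Then

$$
J(S)-bq(S)=\sum_{j\le d}g(\lambda_j)+\sum_{j>d}g_j(\lambda_j),
$$

where $g_j(\lambda)=h(\lambda)\mathbf 1_{j\le D}-h'(1)\lambda-b(\lambda^2-2\lambda)$ satisfies $|g_j'(\lambda)|\lesssim1+\lambda$. We have $\|\bar S-P_1\|_F^2\le r$ and $\|S-\bar S\|_F^2\lesssim d\xi^2$. Together with (F2), (6) and the bound on $g'$, this gives

$$
\big|(J-bq)(S)-(J-bq)(\bar S)\big|\lesssim d\xi^3+\xi(1+\xi)r .
$$

Moreover, $\mathbb Eq(S)=q(\bar S)+d(d+1)/m$. Hence

$$
\mathbb E\Psi(G)=b\,d(d+1)-V(\nu(G))+O(\eta\mathcal E).
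$$

Since $F(m/d)\to b$, this is again the claimed formula.

**Step 4: fractional weights.** The functions $J(S)$ and $\|S^{1/2}-P_1\|_F^2$ are convex in $S$, the latter because the square root is operator concave. The left sides of (3) and (4) are their perspectives, so they are convex in $w$.

Draw $G$ by including each $i$ independently with probability $w_i$, and apply Jensen's inequality. This proves (4). By Lemma 3, $\mathbb EV(\nu(G))=V(\nu(w))+O(r\sqrt N)$. Since $\operatorname{Var}|G|\le m$ and $F$ is continuous on $[0,\infty]$, we have $\mathbb EF(|G|/d)=F(m/d)+o(1)$ uniformly in $w$. This proves (3). ∎

### B.3 Reduction of the Softmax Network

Write $w_{\cdot k}=(w_{ik})_{i\le N}$ and $S_k=S_{w_{\cdot k}}$.

**Proposition 2.** Suppose that $r\to\infty$. The softmax loss has a global minimizer. W.h.p. every minimizer satisfies $\hat\pi_k=m_k/N$ and, whenever $m_k>0$,

$$
\hat\Sigma_k=[S_k+\Xi_k]_D,\qquad m_k^2\|\Xi_k\|_F^2\lesssim N\sum_iw_{ik}(1-w_{ik}). \tag{7}
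$$

Moreover,

$$
\max_{G_1\sqcup\dots\sqcup G_L=[N]}\sum_k\Psi(G_k)-o(\mathcal E)\ \le\ N\big(\ell^\star-\ell(\hat\theta)\big)\ \le\ \sum_k\Psi(w_{\cdot k})+o(\mathcal E). \tag{8}
$$

By Lemma 1, (7) and (8) also hold for the hard-max network, with $\Xi_k=0$.

*Proof.* Here $M=1/\tau$ and $h(\lambda)=\lambda/\tau-\log(1+\lambda/\tau)$. Direct substitution gives

$$
\mathcal N(y;0,\Sigma+\tau I)=\mathcal N(y;0,\tau I)\exp\big(\tfrac12T(\Sigma;yy^T-\tau I)\big).
$$

Put $y_i=x_i+\sqrt\tau\epsilon$ and $T_{ik}=T(\Sigma_k;y_iy_i^T-\tau I)$. By (F4),

$$
M\sum_i\|x_i\|^2-N\ell(\theta)=2\sum_i\mathbb E_\epsilon\log\sum_k\pi_ke^{T_{ik}/2}. \tag{9}
$$

The Gaussian densities above are uniformly bounded, and they tend uniformly to zero as $\|\Sigma\|\to\infty$. Along a minimizing sequence, pass to a subsequence and replace each divergent expert by a fixed one. Fatou's lemma shows that the limit is a minimizer.

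For the left inequality in (8), fix a partition and take $\Sigma_k=[S_{G_k}]_D$ and $\pi_k=1/L$. Keep only the assigned expert of each sample in (9). This loses at most $2N\log L=o(\mathcal E)$.

For the other claims we use the variational identity behind the EM algorithm:

$$
2\log\sum_k\pi_ke^{T_{ik}/2}=\max_p\Big\{\sum_kp_kT_{ik}-2\,\mathrm{KL}(p\,\|\,\pi)\Big\}.
$$

The maximum over probability vectors is attained at $p_k=w_k(y_i,\tau)$. Freeze these vectors at their values under $\hat\theta$. Then $\hat\theta$ maximizes the resulting lower bound on (9). By (2), this forces $\hat\pi_k=m_k/N$ and $\hat\Sigma_k=[S_k+\Xi_k]_D$, where

$$
m_k\Xi_k=\sum_i\mathbb E_\epsilon\Big[w_k(y_i,\tau)\Big(\sqrt\tau(x_i\epsilon^T+\epsilon x_i^T)+\tau(\epsilon\epsilon^T-I)\Big)\Big].
$$

The variance of $w_k(y_i,\tau)$ is at most $v_i:=w_{ik}(1-w_{ik})$. Bessel's inequality gives

$$
\|\mathbb E[w_k\epsilon]\|^2\le v_i,\qquad \|\mathbb E[w_k(\epsilon\epsilon^T-I)]\|_F^2\le2v_i .
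$$

By (F3), the full data matrix has spectral norm $O(\sqrt N)$ w.h.p. Applying this to the terms linear in $\epsilon$, and Cauchy–Schwarz to the quadratic terms, proves (7). In particular, $m_k\|\Xi_k\|_F^2\lesssim N$.

Dropping the KL term and using (2), we bound (9) at $\hat\theta$ by

$$
\sum_km_kH(S_k)+\sum_km_k\big\langle h'(\hat\Sigma_k)-h'(P_1),\Xi_k\big\rangle .
$$

We could subtract $h'(P_1)$ because $\sum_km_k\Xi_k=0$. The matrix $h'(\hat\Sigma_k)$ is a best rank-$D$ approximation of $h'((S_k+\Xi_k)_+)$, and $h'(P_1)$ has rank $d\le D$. By (F2),

$$
\|h'(\hat\Sigma_k)-h'(P_1)\|_F\le2\|h'((S_k+\Xi_k)_+)-h'(P_1)\|_F\lesssim\|\Xi_k\|_F+\|S_k^{1/2}-P_1\|_F .
$$

By (4), the second sum is therefore $O(N+\sqrt{N\mathcal E})=o(\mathcal E)$. Subtracting the oracle's terms as in Lemma 1 proves the right inequality in (8). ∎

### B.4 Proof of Theorem 2

Fix any sequence of datasets in the events of Propositions 1 and 2, and any sequence of minimizers. It suffices to show that each subsequence has a further subsequence on which the claims hold. Since $\max F>F(\infty)>F(0)$, the set $\arg\max F$ is a compact subset of $(0,\infty)$. Choose $\alpha$ in it.

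**Lower bound.** Let $k$ minimize $R_k$ over $[L]$. Because $\Gamma>0$, a partition attaining $V_k$ has exactly $k$ blocks. Give $L-k$ experts disjoint groups of $\lfloor\alpha d\rfloor$ samples, and divide the remaining samples according to these blocks. Proposition 1, Lemma 3 and (8) give

$$
N(\ell^\star-\min\ell)\ge Ld^2\max F-\min_{k\in[L]}R_k-o(\mathcal E). \tag{10}
$$

**Upper bound.** Pass to a subsequence on which each $m_k/N$ converges. Call an expert *large* if its limit is positive and *small* otherwise. Let $j\ge1$ be the number of large experts. Each of them has $F(m_k/d)\to F(\infty)$.

The vectors $\nu(w_{\cdot k})$ of the large experts sum to $(N/K)\mathbf 1+o(N)$. By concavity, the minimum of $\sum_kV(\nu_k)$ over $j$ vectors summing to $(N/K)\mathbf 1$ is attained when each component goes wholly to one expert. This minimum is $NV_j$. Lemma 3 therefore gives $\sum_kV(\nu(w_{\cdot k}))\ge NV_j-o(Nr)$. Combining (3) and (8),

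$$
N(\ell^\star-\min\ell)\le Ld^2\max F-R_j-d^2\sum_{k\text{ small}}\big(\max F-F(m_k/d)\big)+o(\mathcal E). \tag{11}
$$

Inequalities (10) and (11) prove the formula for the optimal loss. Under the additional hypothesis, they also force $j=k_\circ$. If $k_\circ<L$, then

$$
c\mathcal E\le R_{k_\circ+1}-R_{k_\circ}\le\Gamma d^2 .
$$

Thus $\mathcal E\lesssim d^2$, and $F(m_k/d)\to\max F$ for each small expert. Continuity of $F$ on $[0,\infty]$ completes the proof. ∎

### B.5 Proof of Theorem 1

Lemma 3 gives $N^\star\asymp d^2/r$. We have $R_1-R_2=N\delta-\Gamma d^2$. Theorem 2 therefore applies with $k_\circ=2$ in case (i) and $k_\circ=1$ in case (ii). Together with Proposition 2, it gives the claims about $m_2$ and $\hat\pi_2$.

In case (i), both loads have order $N$, and $\mathcal E\asymp Nr$. Then (3), (8) and (10) give $\sum_kV(\nu(w_{\cdot k}))=o(Nr)$. By Lemma 3, each expert receives all but $o(N)$ of its load from one component. Each component has $N/2+o(N)$ samples, so the two experts serve different components. This proves the routing claim.

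It remains to locate the subspaces. Consider expert $k$ with $B=\{k\}$ in case (i), or expert $k=1$ with $B=\{1,2\}$ in case (ii). In both cases,

$$
\sum_i|w_{ik}-\mathbf 1_{z_i\in B}|=o(N).
$$

A vector in $[0,1]^N$ with sum $o(N)$ is a convex combination of indicators of sets of size $o(N)$. Hence (F3) and (7) give

$$
C:=S_k+\Xi_k=\bar S+\sum_zU_zE_zU_z^T+\Xi_k,\qquad \|E_z\|=o(1),\quad\|\Xi_k\|_F=o(1),
$$

where $\bar S=|B|^{-1}\sum_{z\in B}P_z$.

Let $Q$ project onto the top $d$ eigenvectors of $\bar S$. In case (i), $Q=P_k$. In case (ii), the nonzero eigenvalues of $\bar S$ are among the numbers $(1\pm\cos\phi_j)/2$, and $Q$ has principal angles $\phi_j/2$ with each $P_z$. Under the stated hypotheses, the eigengap is at least $1/2$ and $\|(I-Q)U_z\|_F^2\le r$.

Apply the Davis–Kahan theorem to $C$ and its block-diagonal part with respect to $Q$. This gives

$$
\|\hat P_k-Q\|_F\lesssim\|(I-Q)CQ\|_F\le\sqrt r\sum_z\|E_z\|+\|\Xi_k\|_F=o(\sqrt r),
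$$

which proves (i). For (ii), use in addition $\|Q-P_z\|_F^2=2\sum_j\sin^2(\phi_j/2)\ge r/4$. ∎

### B.6 Proof of Theorem 3

**Step 1: removing the labels.** Let $\Theta=\operatorname{diag}(\phi_j)$. Choose principal bases, so that

$$
U_1=O\cos(\Theta/2)+O'\sin(\Theta/2),\qquad U_2=O\cos(\Theta/2)-O'\sin(\Theta/2).
$$

Here the columns of $O$, together with those columns of $O'$ that have $\phi_j>0$, are orthonormal.

For a group $G$ with coefficient matrix $A$ and data matrix $X$, put $\Psi_0(G)=\psi(U_1A)$. Each of $X^TX$ and $A^TA$ equals $A^T\cos^2(\Theta/2)A$ plus a positive semidefinite matrix of trace

$$
\beta_G=\sum_{i\in G}\|\sin(\Theta/2)a_i\|^2 .
$$

Monotonicity of eigenvalues and $0\le h'\le M$ give $|\Psi(G)-\Psi_0(G)|\le M\beta_G$. Moreover, $\mathbb E\beta_{[N]}\le Nr=o(d\sqrt N)$. By Lemma 1, w.h.p. every optimal partition maximizes

$$
Y(G)=\Psi_0(G)+\Psi_0(G^c)
$$

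up to an error $o(d\sqrt N)$.

The mean of $Y(G)$ depends only on $|G|$. Let $y^\star$ be its maximum over sizes in $[N/3,2N/3]$, attained at size $m_\circ$.

**Step 2: partitions near the truth.** Since $N\le d^2$ eventually, (5) and (F1) give $\big\|\|\nabla Y(G)\|_F\big\|_{L^N}\lesssim d$. Hence

$$
\|Y(G)-\mathbb EY(G)\|_{L^p}\lesssim d\sqrt p\qquad(2\le p\le N).
$$

Fix a small $\gamma>0$. At most $\exp(\gamma N\log(e/\gamma))$ sets differ from the first true cluster in at most $\gamma N$ indices. All have size in $[N/3,2N/3]$. Taking $p=2\gamma N\log(e/\gamma)$, we find that w.h.p. they all satisfy

$$
Y(G)\le y^\star+C_1\sqrt{\gamma\log(e/\gamma)}\;d\sqrt N, \tag{12}
$$

where $C_1$ depends only on $\mu$.

**Step 3: reduction to a quadratic form.** Consider groups of size $m_\circ$, and let $W_G=AA^T/|G|$. Write $Y=bY_2+Y_3$, where

$$
Y_2(G)=\sum_{B\in\{G,G^c\}}|B|\,\|W_B-I\|_F^2,\qquad Y_3(G)=\sum_{B\in\{G,G^c\}}|B|\operatorname{tr}g(W_B).
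$$

Let $t\in\mathbb R^d$ list the square roots of the eigenvalues of $W_B$. By the bound on $g'$, the gradient of $|B|\operatorname{tr}g(W_B)$ has norm at most a constant times

$$
\sqrt N\big(\|t-\mathbf 1\|_4^2+\|t-\mathbf 1\|_6^3\big).
$$

For $p\in\{4,6\}$, the quantity $\|t-\mathbf 1\|_p$ is $O(N^{-1/2})$-Lipschitz in the coefficients by (F2). It has mean $O(d^{1/p}\eta)$ by (F3). Its $L^{3N}$ norm is thus $O(d^{1/p}\eta+1)$ by (F1). Consequently,

$$
\big\|\|\nabla Y_3(G)\|_F\big\|_{L^N}\lesssim d\eta+\sqrt N=o(d).
$$

By (F1) and a union bound, w.h.p. $Y_3(G)=\mathbb EY_3(G)+o(d\sqrt N)$ for all these groups.

**Step 4: a better partition.** Put $Z_i=a_ia_i^T-I$. Let $u$ be a unit vector orthogonal to $\mathbf 1$ with a constant value $u_+$ on $G$ and $u_-$ on $G^c$. These values have opposite signs and magnitudes of order $N^{-1/2}$. Orthogonal decomposition gives

$$
Y_2(G)=\frac1N\Big\|\sum_iZ_i\Big\|_F^2+\Big\|\sum_iu_iZ_i\Big\|_F^2 .
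$$

For fixed $G$, each term has mean $d(d+1)$.

We choose $G$ greedily, following the classical bound for spin glasses [ALR87]. Reserve $\lfloor N/6\rfloor$ disjoint pairs of indices. Assign the other indices deterministically, with $m_\circ-\lfloor N/6\rfloor$ of them in $G$. Let $B_0$ be their contribution to $\sum_iu_iZ_i$. For each pair in turn, put one index in $G$ and the other in $G^c$ so as to maximize the norm of the new partial sum $B_j$.

Moment equivalence in (F1) gives $\mathbb E\|B_0\|_F\gtrsim d$. Jensen's inequality gives $\mathbb E\|B_j\|_F\ge\mathbb E\|B_{j-1}\|_F$. For a pair with matrices $Z$ and $Z'$, the two possible values of $\|B_j\|_F^2$ differ by

$$
2(u_+-u_-)\langle B_{j-1},Z-Z'\rangle+(u_+^2-u_-^2)\big(\|Z\|_F^2-\|Z'\|_F^2\big).
$$

By (F1), applied conditionally on $B_{j-1}$, the first term has expected absolute value $\gtrsim d/\sqrt N$. Since $\|Z_i\|_F^2=\|a_i\|^4-2\|a_i\|^2+d$, the second has expected absolute value $O(d^{3/2}/N)=o(d/\sqrt N)$.

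The larger of two numbers is their average plus half their distance. Hence, for some $c_1>0$,

$$
\mathbb E\|B_j\|_F^2\ge\mathbb E\|B_{j-1}\|_F^2+(u_+^2+u_-^2)\,d(d+1)+c_1d/\sqrt N .
$$

Summing over the pairs gives $\mathbb E\max_GY_2(G)\ge2d(d+1)+c_2d\sqrt N$ with $c_2>0$.

By Steps 2 and 3, each $\|\nabla Y_2(G)\|_F$ has $L^N$ norm $O(d)$. Taking a maximum over at most $2^N$ groups at most doubles this bound. By (F1), $\max_GY_2(G)$ has variance $O(d^2)$. Chebyshev's inequality and Step 3 now show that w.h.p.

$$
\max_GY(G)\ge y^\star+\tfrac12bc_2\,d\sqrt N .
$$

Choose $\gamma$ so that the coefficient of $d\sqrt N$ in (12) is below $bc_2/4$. By Step 1, no optimal partition is within $\gamma N$ indices of the truth. This proves (i).

**Step 5: the subspaces.** Under either labeling, some expert receives at least $\gamma N/2$ samples of the other component. Say it is expert 1. Put $\Delta=(I-P_1)P_2P_1$. The angle condition gives

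$$
\|\Delta\|_F^2=\sum_j\sin^2\phi_j\cos^2\phi_j\ge r/8 .
$$

The quantity $x_i^T\Delta x_i$ vanishes if $z_i=1$. If $z_i=2$, it equals the nonnegative form $a_i^T\sin^2\Theta\cos^2\Theta\,a_i$, which has mean $\|\Delta\|_F^2$.

For any nonnegative Gaussian quadratic form $q$ with mean one, $\mathbb Ee^{-tq}\le(1+2t)^{-1/2}$ for $t>0$. Hence $\mathbb P(q\le\kappa)\le\sqrt{e\kappa}$. Choose $\kappa$ with $\sqrt{e\kappa}=\gamma/8$. Then w.h.p. at most $\gamma N/4$ samples of component 2 have $x_i^T\Delta x_i<\kappa\|\Delta\|_F^2$. It follows that $\langle\Delta,S_1\rangle\gtrsim\|\Delta\|_F^2$.

Since $\Delta=(I-P_1)\Delta P_1$ and $(I-\hat P_1)S_1\hat P_1=0$, we obtain

$$
\sqrt r\lesssim\|(I-P_1)S_1P_1\|_F\le2\|S_1\|\,\|\hat P_1-P_1\|_F .
$$

Finally, $\|S_1\|\lesssim N/m_1\lesssim1$ by (F3). This proves (ii). ∎

## C Auxiliary Results

**(F1) Gaussian inequalities.** If $f$ is a locally Lipschitz function of a standard Gaussian vector and $p\ge2$, then [Pis86]

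$$
\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\big\|\|\nabla f\|\big\|_{L^p}
$$

for an absolute constant $C$. By Gaussian hypercontractivity, any two fixed $L^p$ norms, $p>0$, of a polynomial of fixed degree are comparable, with dimension-free constants.

**(F2) Matrix inequalities** [Bha97, AY81]. The ordered singular values of a matrix, and the ordered eigenvalues of a symmetric matrix, are $1$-Lipschitz from the Frobenius norm to the Euclidean norm. The map $Y\mapsto(YY^T)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm. A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm.

If symmetric $C'$ has eigengap $\lambda_d(C')-\lambda_{d+1}(C')=\gamma>0$, then the top-$d$ spectral projectors of symmetric $C$ and $C'$ differ by $O(\|C-C'\|_F/\gamma)$ in Frobenius norm (Davis–Kahan).

**(F3) Gaussian matrices** [Ver18]. If $A\in\mathbb R^{d\times m}$ has independent standard Gaussian entries, then with probability at least $1-2e^{-t}$,

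$$
\|AA^T-mI\|\lesssim\sqrt{m(d+t)}+d+t .
$$

By a union bound, w.h.p. every nonempty $G\subset[N]$ satisfies $\|\sum_{i\in G}a_ia_i^T\|\lesssim d+|G|\log(eN/|G|)$.

**(F4) Denoising and likelihood** [Ver10, KBV23]. Let $p$ be a finite Gaussian mixture, possibly degenerate. Let $p_s=p*\mathcal N(0,sI)$, and let $x_p(\cdot,s)$ be the posterior-mean denoiser of $p$. For every $x\in\mathbb R^n$ and $\tau>0$,

$$
\int_\tau^\infty\mathbb E_\epsilon\|x_p(x+\sqrt s\,\epsilon,s)-x\|^2\,\frac{ds}{s^2}=2\,\mathrm{KL}\big(\mathcal N(x,\tau I)\,\|\,p_\tau\big).
$$
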